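# The Optimal Convergence Rate of Nonelitist Mutation–Selection Algorithms—Lower Bounds and Constructions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Leung, Duan, Xu, and Wong established quasi-convergence of nonelitist genetic algorithms whose population size $N$ exceeds the encoding length $L$. This paper determines how far such results can be improved by redesigning the selection operator and the mutation schedule. We consider binary strings of length $L\ge4$, bitwise mutation of every individual at preassigned rates at most $1/2$, and any selection that depends only on the time and the current fitness values. For $N\ge3$, the probability that generation $t$ contains no optimum can be made $O(t^{-(N-2)})$ on all fitness functions, and no larger exponent is possible. For $N=2$, it cannot tend to zero uniformly over fitness functions. For $3\le N\le 2^L/L$ and $\epsilon\le1/10$, the optimal number of generations for worst case error $\epsilon$ is $2^{L(N-1)/(N-2)}\epsilon^{-1/(N-2)}$, up to factors polynomial in $N$ and $L$. Recombination breaks this bound. At fixed error, four individuals with two-offspring uniform crossover need $O(2^L)$ generations, against about $2^{3L/2}$ without it.**

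***Index Terms*—Convergence rate, crossover, genetic algorithm, lower bound, population size, selection intensity.**

## I. Introduction

A nonelitist evolutionary algorithm has no safe place to keep a solution. Every individual is mutated in every generation, so the operator that discovers an optimum may also destroy it. Leung *et al.* [1] studied this conflict in their abstract evolutionary algorithm (AEA). They called an algorithm quasi-convergent if its current population contains an optimum with probability tending to one. Their Theorems 4.1 and 4.2 on genetic algorithms (GAs) assume $N>L$, and the error estimate stated in the former is $O(t^{-N/(N+1)})$. Their Remark 4.2 singles out $N>L$ as apparently indispensable to the method, and their conclusion asks for more efficient operators within the AEA framework. We ask how efficient such operators can be.

Three lines of research bear on this question.

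The annealing approach fixes a family of operators and lets its noise vanish. Cerf [2] proved convergence above a critical population size, and Schmitt [3] treated scaled proportional selection on arbitrary fitness functions. Trouvé [4] obtained optimal convergence exponents for generalized simulated annealing. The closest work to ours is that of François [5], who bounded this exponent for an algorithm in which some individuals walk at random while the others copy the best one. In these results the selection mechanism is prescribed, and only its parameters are tuned.

Runtime analysis gives lower bounds on the first hitting time of nonelitist algorithms whose selection is too weak, or whose population is too small, for their mutation rate [6]–[8]. It does not determine the best probability of holding an optimum at a given time when both operators may be redesigned in every generation.

Black-box complexity does quantify over all algorithms, including those with a bounded population [9], [10]. In those models, however, a stored individual can be kept unchanged.

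To our knowledge, the optimum over all fitness-based selection operators and all mutation schedules has not been determined before. Within the model of Section II, our main points are the following.

- We prove a lower bound for every such algorithm. If selection reliably multiplies the best individuals between successive mutations, the population is trapped by a decoy. If it does not, the optimum is lost too often.
- A simple AEA attains the bound, exactly in the exponent of $t$ and up to polynomial factors in the number of generations. In particular, three individuals give error $O(1/t)$ for every $L$.
- Crossover gives an exponential improvement over every mutation–selection algorithm with four individuals. Crossover is known to help on special functions [11]. Here it improves the worst case over all functions.

Section II defines the model. Section III proves the lower bounds. Section IV gives the constructions and compares them with the bounds. Section V concludes the paper.

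## II. The Mutation–Selection Algorithm

### A. Optimization Problem

Let $\Omega=\{0,1\}^L$ with $L\ge4$, and put $M=2^L$. The problem is to maximize a fitness function $g:\Omega\to[0,\infty)$. A population is an element of $\Omega^N$, where $N\ge2$.

### B. The Model

*Definition 2.1 (Fitness-Based Selection):* A fitness-based selection $S(t)$ maps $(x_1,\dots,x_N)$ to $(x_{i_1},\dots,x_{i_N})$. The vector $(i_1,\dots,i_N)$ is drawn from a law that depends only on $t$ and on the ordered vector $(g(x_1),\dots,g(x_N))$. The selection is *comparison-based* if it uses the fitness values only through their order relations.

The indices may be dependent, positions may be treated differently, and worse individuals may be preferred. Every selection operator in [1, Examples 4.1–4.6] is fitness-based.

*Definition 2.2 (MSA):* A mutation–selection algorithm (MSA) consists of fitness-based selections $S(t)$ and rates $p_t\in[0,1/2]$, all specified independently of $g$. The population $X^{(0)}$ is uniform on $\Omega^N$. Step $t$ forms $Y^{(t)}=S(t)(X^{(t-1)})$ and then flips each bit of $Y^{(t)}$ independently with probability $p_t$, giving $X^{(t)}$.

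The rates need not be monotone. A step is *active* if it flips at least one bit. Put
$$u_t=1-(1-p_t)^L,\qquad a_t=1-(1-p_t)^{NL}.$$
These are the probabilities that a given individual changes and that the step is active. We have $u_t\le a_t\le Nu_t$. Conditioning on the first flipped bit shows that two or more bits flip with probability at most $a_t^2$.

### C. Convergence Definitions

*Definition 2.3 (Error and Settling Time):* The error $e_t(g)$ is the probability that $X^{(t)}$ contains no maximizer of $g$. The settling time $T_{N,L}(\epsilon)$ is the least $T\ge1$ such that some MSA satisfies $e_t(g)\le\epsilon$ for all $g$ and all $t\ge T$.

Quasi-convergence in the sense of [1] is equivalent to $e_t(g)\to0$.

## III. Lower Bounds for MSAs

Throughout this section, an arbitrary MSA is fixed.

### A. Decoys and Stalls

The *prefix* of a string is its first two bits, and the *suffix* is the remaining $\ell=L-2$ bits. A *decoy* is a string with prefix $00$. Let $b=11\cdots1$. For $0<v<w$, let $g_v$ equal $v$ on decoys and $0$ elsewhere. Let $g_{v,w}$ agree with $g_v$, except that $g_{v,w}(b)=w$.

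For $s<r$, the probability that $s$ and $r$ are consecutive active steps is
$$\omega(s,r)=a_sa_r\prod_{s<j<r}(1-a_j).$$
Take a population with fitness $v$ on a set $J$ of positions and fitness $0$ elsewhere. Apply $S(s+1),\dots,S(r)$ with no mutation in between, and define
$$\alpha_v(s,r)=\max_{1\le|J|\le N-1}P[\text{at most }|J|\text{ individuals have fitness }v\text{ at the end}].$$
Thus $1-\alpha_v(s,r)$ is the uniform selection intensity [1, Definition 2.2] of the composed selection on these populations. We also set $\omega(r,r)=a_r^2$ and $\alpha_v(r,r)=1$.

Given a threshold $\theta>0$, the *cost* of an interval $I$ of steps is
$$c_v(I)=\sum_{r\in I}\ \sum_{\substack{1\le s\le r\\ u_s,\,u_r\ge\theta}}\omega(s,r)\,\alpha_v(s,r).$$
The cost is additive, and each $r$ contributes at most $2$.

Consider a run on $g_v$ from a given population at time $\rho$. Let $K_r$ and $K'_r$ count the decoys in $Y^{(r)}$ and $X^{(r)}$, respectively. A *stall* is a pair of consecutive active steps $\rho<s<r$ with
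$$1\le K'_s\le N-1\quad\text{and}\quad K_r\le K'_s.$$
Put
$$z_r=a_r^2+P[\text{a stall ends at }r],\qquad Z=\sum_{\rho<r\le t}z_r .$$

A pair $(s,r)$ is a stall with probability at most $\omega(s,r)\alpha_v(s,r)$. For each $j$ with $u_j<\theta$, each of $\sum_{r>j}\omega(j,r)$, $\sum_{s<j}\omega(s,j)$, and $\omega(j,j)$ is at most $a_j\le N\theta$. Hence, for every interval $I$ after $\rho$ and every starting population,
$$\sum_{r\in I}z_r\le c_v(I)+3N\theta\max I. \tag{1}$$

We first show that a high cost at the value $w$ endangers the optimum.

*Lemma 3.1:* Let $\gamma=4^{-N}N^{-2}\theta^{N-2}$. On $g_{v,w}$,
$$P\big[b\notin X^{(r)}\text{ for some }r\in I\big]\ge\tfrac14\min\{1,\gamma c_w(I)\}.$$

*Proof:* Suppose $Y^{(r)}$ contains at most $k$ copies of $b$, where $1\le k\le N$. Then
$$P\big[r\text{ is active},\ b\notin X^{(r)}\mid Y^{(r)}\big]\ge2^{-N}u_r^k. \tag{2}$$
To see this, choose $k$ positions that include all the copies. A string other than $b$ mutates into $b$ with probability at most $p_r(1-p_r)^{L-1}\le u_r/L$. So each chosen individual changes into a string other than $b$ with probability at least $u_r/2$. Each remaining individual avoids $b$ with probability at least $1/2$.

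For $s\le r$, let $H(s,r)$ be the event that $s$ and $r$ are equal or consecutive active steps and that $b\notin X^{(r)}$. We claim that, if $u_s,u_r\ge\theta$,
$$P\big[H(s,r)\mid\text{the run up to }Y^{(s)}\big]\ge\gamma\,\omega(s,r)\,\alpha_w(s,r). \tag{3}$$
For $s=r$, this follows from (2) with $k=N$. For $s<r$, write $\Pi=\prod_{s<j<r}(1-a_j)$ and distinguish two cases.

First suppose that $Y^{(s)}=(b,\dots,b)$ and $u_s\le1/2$. Let $J$ attain the maximum in $\alpha_w(s,r)$, and put $k=|J|$. A copy of $b$ stays unchanged with probability at least $1/2$. It mutates to fitness $0$ with probability $u_s-p_s^2\ge u_s/2$. So, with probability at least $2^{-N}u_s^{N-k}$, the population $X^{(s)}$ has fitness $w$ on $J$ and $0$ elsewhere. By the definition of $\alpha_w$ and by (2), the probability in (3) is at least
$$4^{-N}u_s^{N-k}u_r^k\,\Pi\,\alpha_w(s,r).$$

Otherwise, step $s$ is active and $b\notin X^{(s)}$ with probability at least $2^{-N}u_s^{N-1}$. This follows from (2) if $Y^{(s)}\ne(b,\dots,b)$. If $Y^{(s)}=(b,\dots,b)$ and $u_s>1/2$, the probability is $u_s^N\ge u_s^{N-1}/2$. Selection cannot restore $b$, so (2) with $k=1$ bounds the probability in (3) below by $4^{-N}u_s^{N-1}u_r\Pi$.

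In both cases the bound is at least $4^{-N}\theta^{N-2}u_su_r\Pi\,\alpha_w(s,r)$. Since $u_j\ge a_j/N$, this proves (3).

Let $q$ be the probability in the lemma. Let $A(s)$ be the event that $b\in X^{(j)}$ for all $j\in I$ with $j<s$, so that $P[A(s)]\ge1-q$. If $A(s)\cap H(s,r)$ occurs with $r\in I$, then the first time in $I$ at which $b$ is absent lies in $[s,r]$. At most three pairs of equal or consecutive active steps enclose that time. Summing (3) therefore gives $3q\ge(1-q)\gamma c_w(I)$, and the lemma follows. □

The next two lemmas show that a low cost at the value $v$ makes recovery of the optimum unlikely. Call an active step $r$ *open* if $K_r<N$, and *closed* otherwise.

*Lemma 3.2:* In a run on $g_v$ from any population at time $\rho$, the expected number of open steps in $(\rho,t]$ is at most $100NL(1+Z)$.

*Proof:* Condition on which steps flip no bit, one bit, or several bits. The mutations at different steps remain independent, and a one-bit step flips a uniformly chosen bit among the $n=NL$ bits.

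Divide the active steps in $(\rho,t]$ into consecutive groups of $3n$, the last possibly shorter. A group is *spoiled* if it contains a several-bit step or the first member of a stall. Let $B_i$ be the event that group $i$ is spoiled, and $O_i$ the event that its first step is open.

If consecutive active steps $s<r$ do not form a stall, then
$$K'_s\ge1\ \Longrightarrow\ K_r\ge\min\{N,K'_s+1\}. \tag{4}$$
At a one-bit step, $K'_r\ge K_r-1$, and $K'_r=K_r$ if the flipped bit lies in a suffix. Consequently, if neither $B_i$ nor $O_i$ occurs, all steps of group $i$ and the first step of group $i+1$ are closed.

Consider a full group with no several-bit step, and condition on the run through its first step. We show that, with probability at least $1/30$, both of the following hold:

a) $K'\ge1$ at one of its first $n+1$ steps;

b) at least $N$ of its next $n$ flips lie in suffixes.

For a), assume that no decoy is present after the first step. Up to the first appearance of a decoy, the run can be coupled with the run on the zero function. In that run the selected indices are independent of the flips. Fix these indices, and follow the ancestral line of the first individual at step $n+1$ of the group. Each of the $n$ flips hits a given prefix bit of this line with probability $1/n$. The line ends in a decoy if each prefix bit equal to $1$ is hit exactly once and each prefix bit equal to $0$ is never hit. This has probability $(1-2/n)^{n-1}$ or $(1-1/n)(1-2/n)^{n-2}$. As $n\ge8$, both are at least $\frac34e^{-2}>\frac1{10}$.

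For b), the number of prefix flips has mean $2N$. By Markov's inequality, b) fails with probability at most $2/(L-1)\le2/3$, independently of a).

Suppose that a) and b) hold and the group is not spoiled. By (4), once a decoy is present, $\min\{K',N-1\}$ never decreases. It increases at each suffix flip until it equals $N-1$. The first step of the next group is then closed. Thus
$$P[O_{i+1}]\le P[B_i]+\tfrac{29}{30}P[O_i].$$
This inequality is trivial when group $i$ has a several-bit step. Summing it gives $\sum_iP[O_i]\le30(1+\sum_iP[B_i])$.

The expected number of open steps is at most $3n\sum_i(P[O_i]+P[B_i])\le93n(1+\sum_iP[B_i])$. After the conditioning is removed, the expected number of spoiled groups is at most $Z$. □

*Lemma 3.3:* There is an absolute constant $C_0\ge1$ with the following property. Start from any population without $b$ at time $\rho$, and let $Z$ refer to the run on $g_v$ from that population. Then the run on $g_{v,w}$ avoids $b$ through time $t$ with probability at least
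$$\beta(Z):=\max\Big\{e^{-C_0(N+\Lambda)},\ 1-C_0\Big(\frac NL+\Lambda\Big)\Big\},\qquad \Lambda=\frac{N^2L(1+Z)}{M}.$$

*Proof:* The runs on $g_v$ and $g_{v,w}$ agree until $b$ appears, so we work with $g_v$. Realize each suffix mutation by an independent instruction "set to 0," "keep," or "set to 1," with probabilities $p_r$, $1-2p_r$, $p_r$. Order the three instructions as listed. Let $\mathcal G$ be generated by all selected indices and all prefixes. Since $g_v$ ignores suffixes, the instructions are independent of $\mathcal G$.

*Step 1 (Weights):* Let $(r,j)$ denote individual $j$ of $X^{(r)}$. Its parent is individual $j$ of $Y^{(r)}$. Define its weight $\nu(r,j)$ to be

- $0$, if its prefix is not $11$;
- $1$, if its prefix is $11$ and its parent's is not;
- $d_r=1-(1-2p_r)^\ell$, if both prefixes are $11$.

By concavity, $d_r\le2u_r\le2Lp_r$. Given the parent, the expected weight is at most $p_r^2$, $p_r$, or $d_r$ when the parent's prefix has zero, one, or two ones, respectively. Therefore $W_r=E\sum_j\nu(r,j)$ satisfies
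$$W_r\le2Na_rP[K_r<N]+Na_r^2 .$$
Since $a_rP[K_r<N]$ is the probability that $r$ is open, Lemma 3.2 gives the first of the bounds
$$\sum_{\rho<r\le t}W_r\le201M\Lambda,\qquad W_r\le2NLp_r. \tag{5}$$
The second is immediate. Steps with $p_r=0$ contribute nothing and are omitted below.

Put $x_r=\sum_{\rho<j\le r}p_j$ and $h_r=(1+e^{-2x_r})/2$. Given $\mathcal G$, the suffix bits along any one ancestral line evolve independently. At time $r$, each equals $1$ with probability at most $h_r$, and each differs from its initial value with probability at most $x_r$.

Let $\zeta$ be a binomial $(\ell,1/2)$ variable conditioned to be positive. Then
$$\kappa_r:=h_r^\ell=2^{-\ell}+(1-2^{-\ell})\,Ee^{-2\zeta x_r}. \tag{6}$$
The inequality $k^{-2}\le6/((k+1)(k+2))$ gives $E\zeta^{-2}=O(L^{-2})$, and hence $E\zeta^{-1}=O(L^{-1})$. We also use that $\sum_rp_rf(x_r)\le\int_0^\infty f$ for every decreasing $f\ge0$.

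*Step 2 (The Exponential Bound):* Let $G(r,j)$ be the event that $(r,j)$ equals $b$ and, if its parent has prefix $11$, that at least one of its instructions at step $r$ is "set to 1." A first appearance of $b$ at $(r,j)$ implies $G(r,j)$. Given $\mathcal G$, this event is increasing in the instructions, and
$$P[G(r,j)\mid\mathcal G]\le\nu(r,j)\kappa_r. \tag{7}$$
To verify (7), we may assume by monotonicity that the line starts with an all-ones suffix. Each bit is then $1$ with probability at least $1/2$. Given that all bits are $1$, each was set to $1$ at step $r$ independently with probability at most $2p_r$. This gives the factor $d_r$.

Harris's inequality [12] states that decreasing events of independent, totally ordered random variables are positively correlated. Also, $1-\nu\kappa\ge(1-\kappa)^\nu$ for $\nu\in[0,1]$. Using these facts and then Jensen's inequality, we obtain
$$P[\text{no }G(r,j)\text{ occurs}]\ge E\prod_{r,j}(1-\kappa_r)^{\nu(r,j)}\ge\exp\Big(\sum_rW_r\ln(1-\kappa_r)\Big).$$
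By (6), $1-\kappa_r=(1-2^{-\ell})E[1-e^{-2\zeta x_r}]$. Convexity gives
$$-\ln(1-\kappa_r)\le\frac8M+E\big[-\ln(1-e^{-2\zeta x_r})\big].$$
Since $\int_0^\infty-\ln(1-e^{-2\zeta x})\,dx=\pi^2/(12\zeta)$, the bounds (5) yield $-\sum_rW_r\ln(1-\kappa_r)=O(\Lambda+N)$.

*Step 3 (The Linear Bound):* Given $\mathcal G$, the suffix of a line changes into all ones at step $r$ with probability at most
$$\kappa_rp_r(2+4Lx_r). \tag{8}$$
To see this, sum over a bit that changes from $0$ to $1$ at step $r$, and use $h_r\ge1/2$. If the initial suffix is all ones, each term is at most $x_rp_rh_r^{\ell-1}$. Otherwise, fix an initial zero. Its term is at most $p_rh_r^{\ell-1}$, and every other term is at most $p_rx_rh_r^{\ell-2}$.

A prefix changes into $11$ with probability at most $p_r$. Together with (7) and (8), this shows that $b$ first appears at step $r$ with probability at most
$$\kappa_r\min\{W_r,\ Np_r(2+4Lx_r)\}.$$
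By (5), (6), and $xe^{-\zeta x}\le1/\zeta$, the sum over $r$ is at most
$$\frac4M\sum_rW_r+N\,E\Big[\frac2\zeta+\frac{4L}{\zeta^2}\Big]=O\Big(\Lambda+\frac NL\Big).\qquad\square$$

### B. Convergence Rate Bounds

Let $I$ be an interval ending at $t$. Apply Lemma 3.3 at the first time in $I$ at which $b$ is absent. With (1) and Lemma 3.1, this gives
$$e_t(g_{v,w})\ge\tfrac14\min\{1,\gamma c_w(I)\}\ \beta\big(c_v(I)+3N\theta t\big). \tag{9}$$
We may instead apply Lemma 3.3 at time $0$. If $Z\le\bar Z$ for $\rho=0$ and every initial population, then
$$e_t(g_{v,w})\ge(1-1/M)^N\beta(\bar Z). \tag{10}$$

*Theorem 3.1 (Finite-Time Bound):* There are an absolute constant $C\ge1$ and numbers $c=c(N,L)>0$ such that the following holds. For every MSA and every $t\ge1$, some integers $1\le v<w\le t+2$ satisfy
$$e_t(g_{v,w})\ge c\,\min\Big\{1,\ \Big(\frac{2^L}{CN^3L}\Big)^{N-1}\frac1{t^{N-2}}\Big\}.$$
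Moreover, $c\ge e^{-CN}$ if $N\le2^L/L$, and $c\ge1/8$ if $N\le L/C$.

*Proof:* Put $D=M/(16C_0N^2L)$ and $\theta=D/(Nt)$. Let $s(v)$ be the largest $s\in[1,t]$ with $c_v([s,t])\ge D$, and let $s(v)=0$ if there is none. Among $1,\dots,t+2$, there are $v<w$ with $s(v)=s(w)$.

If this common value is positive, then $I=[s(v),t]$ satisfies $c_w(I)\ge D$ and $c_v(I)\le D+2$, and we use (9). If it is zero, then (1) gives $Z\le4D$, and we use (10). In either case,
$$e_t(g_{v,w})\ge c\min\{1,\gamma D\},\qquad c=\min\{\tfrac14,(1-1/M)^N\}\,\beta(4D+2).$$
Since $4N\le8^{N-1}$,
$$\gamma D=\frac{D^{N-1}}{(4N)^Nt^{N-2}}\ge\Big(\frac D{32N}\Big)^{N-1}\frac1{t^{N-2}}.$$

It remains to estimate $c$. At $Z=4D+2$, we have $\Lambda=3N^2L/M+1/(4C_0)$. If $NL\le M$, the exponential term of $\beta$ gives $c\ge e^{-O(N)}$. In general $N^2L/M\le4(N/L)^2$. So, if $N/L$ is below a small absolute constant, the linear term gives $\beta\ge1/2$, and hence $c\ge1/8$. □

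The function in Theorem 3.1 may depend on $t$. We now exclude a better exponent even when the constant in the error estimate may depend on the fitness function.

*Theorem 3.2 (Exponent Bound):* For every MSA and every $\delta>0$, there is a positive integer $v\le2/\delta+3$ such that
$$\limsup_{t\to\infty}\ t^{N-2+\delta}\,e_t(g_{v,v+1})=\infty .$$

*Proof:* Let $V=\lceil2/\delta\rceil+2$. Suppose that $e_t(g_{v,v+1})=O(t^{-(N-2)-\delta})$ for all $v\le V$. Constants in this proof may depend on the algorithm and on $\delta$.

For a power of two $T$, take $I_T=(T,2T]$ and $\theta=T^{-1-\delta/(2N)}$. Then $1/\gamma=O(T^{N-2+\delta/2})$. Let $I\subset I_T$ be an interval with $c_v(I)\le3$. In (9) at the right endpoint of $I$, the factor $\beta$ is bounded below. Hence $c_{v+1}(I)=O(T^{-\delta/2})$ for large $T$.

Cut $I_T$ whenever the accumulated cost $c_v$ reaches $1$. This produces at most $c_v(I_T)+1$ such intervals, so
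$$c_{v+1}(I_T)=O\big(T^{-\delta/2}(c_v(I_T)+1)\big).$$
Starting from $c_1(I_T)\le2T$ and iterating, we find $c_V(I_T)=O(T^{-\delta/2})$.

By (1), the steps of $I_T$ contribute $O(T^{-\delta/(2N)})$ to $Z$ in any run on $g_V$. These contributions are summable over powers of two, so $Z$ is bounded uniformly in $t$. Then (10) keeps $e_t(g_{V,V+1})$ away from zero, which is a contradiction. □

*Remark 3.1:* For $N=2$, Theorem 3.1 gives $\inf_{t\ge1}\sup_ge_t(g)>0$. If the selection is comparison-based, all the functions $g_{v,w}$ give the same run. The algorithm then fails to be quasi-convergent on the single function $g_{1,2}$.

## IV. Examples and Applications

### A. Selection Operators

The following operator borrows from François [5] the division of the population into random walkers and copies of the best individual. Here the roles are fixed, and the copies are mutated at the same rate as the walkers.

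*Example 4.1 (Scout Selection):* Let $N=m+k$ with $m\ge2$ and $k\ge1$. The first $m$ positions, the *guards*, receive copies of the first fittest individual of the population. The last $k$ positions, the *scouts*, keep their occupants. With probability $\eta_t=2^{-t}M^{-k}u_t^m$, a *reset* occurs instead, and all $N$ positions receive the copies.

This selection is comparison-based. The resets serve only to satisfy [1, Axiom 2.1]. They make it possible to increase the number of fittest individuals in every population of nonconstant fitness. That number after selection is stochastically smallest when the unique fittest individual was a guard, which gives the third part of the axiom. With positive mutation rates, the algorithms below are therefore AEAs.

### B. Evolution Operators

We need a standard type of spectral estimate for hitting times (see [13]). Inner products and densities refer to the uniform law.

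*Lemma 4.1:* Let $P$ be a symmetric stochastic matrix with orthonormal eigenbasis $\phi_0=1,\phi_1,\dots$ and eigenvalues $\lambda_i\in[0,1)$ for $i\ge1$. Let $\mu$ be a probability measure on a set $A$ of states, and suppose that
$$R\ge\max_{i\ge1}\frac1{1-\lambda_i}+\sum_{i\ge1}\frac{\mu(\phi_i)^2}{1-\lambda_i}. \tag{11}$$
Then the restriction of $P$ to the complement of $A$ has norm at most $1-1/R$.

*Proof:* Let $f=\sum_if_i\phi_i$ vanish on $A$. Then $f_0=-\sum_{i\ge1}f_i\mu(\phi_i)$. The Cauchy–Schwarz inequality and (11) give
$$\|f\|^2\le R\sum_{i\ge1}(1-\lambda_i)f_i^2=R\big(\|f\|^2-\langle f,Pf\rangle\big).$$
The restriction is positive semidefinite, so the claim follows. □

In the next two examples, $b$ is any string, $0<p\le1/2$, $u=1-(1-p)^L$, and $\lambda=1-2p$. Concavity in $j$ gives
$$1-\lambda^j\ge ju/L\qquad(1\le j\le L). \tag{12}$$

*Example 4.2 (Mutation of One Scout):* For bitwise mutation on $\Omega$ and $A=\{b\}$, one may take $R=4M/u$.

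*Proof:* The Walsh functions of degree $j$ have modulus one and eigenvalue $\lambda^j$. By (12) and $1/j\le2/(j+1)$, the right side of (11) is at most
$$\frac Lu+\frac{2L}u\sum_{j=1}^L\binom Lj\frac1{j+1}=\frac Lu+\frac{2L}{u}\Big(\frac{2M-1}{L+1}-1\Big)\le\frac{4M}u.\qquad\square$$

*Example 4.3 (Crossover and Mutation of Two Scouts):* Two-offspring uniform crossover exchanges the bits of a pair $(x,y)$ independently at each coordinate with probability $1/2$. Let $P$ be this operator followed by mutation of both strings. With $d$ the Hamming distance, let
$$A=\{(b,y):d(y,b)\ge L/2\}.$$
If $u\le M^{-1/2}$, one may take $R=45\sqrt M/u$.

*Proof:* At coordinate $i$, put $\chi=(-1)^{x_i}$ and $\chi'=(-1)^{y_i}$. The functions
$$1,\qquad(\chi+\chi')/\sqrt2,\qquad\chi\chi',\qquad(\chi-\chi')/\sqrt2$$
are orthonormal eigenfunctions with eigenvalues $1,\lambda,\lambda^2,0$. Their products over the coordinates form an orthonormal eigenbasis of $P$.

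Call a product *even* if it has no factor of the fourth kind. Its *degree* is the number of nonconstant factors. The crossover matrix $\Gamma$ is the orthogonal projection onto the span of the even products. An even product of degree $j$ has eigenvalue at most $\lambda^j$ under $P$.

Let $\mu$ be uniform on $A$, with density $f$. Since $|A|\ge M/2$, we have $f\le2M$. Crossover keeps $(b,y)\in A$ inside $A$ with probability $2^{-d(y,b)}\le M^{-1/2}$. Hence
$$\sum_\phi\mu(\phi)^2=\|f\|^2\le2M,\qquad\sum_{\phi\text{ even}}\mu(\phi)^2=\langle f,\Gamma f\rangle\le2\sqrt M .$$
We bound the right side of (11) in four parts.

1. The maximum is at most $L/u\le\sqrt M/u$.
2. Products that are not even contribute at most $2M\le2\sqrt M/u$.
3. By (12), even products of degree above $L/16$ contribute at most $32\sqrt M/u$.
4. The two nonconstant even factors have squares at most $2$ and $1$. So the remaining products contribute at most
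$$\frac Lu\sum_{j\le L/16}\binom Lj3^j\le\frac Lu\,48^{L/16}\Big(1+\frac3{48}\Big)^L\le\frac{L\,(1.36)^L}u\le\frac{10\sqrt M}u .$$

The four bounds add up to $45\sqrt M/u$. □

### C. Convergence of the Resulting Genetic Algorithms

*Lemma 4.2:* Use scout selection with $u_t=U/(t+\tau)$. Suppose that the evolution step mutates the guards and, independently, moves the scouts by a matrix $P_t$. Suppose that each $P_t$ satisfies Lemma 4.1 with $R=(t+\tau)/(m+1)$ and a fixed set $A$, every element of which contains a maximizer of $g$. Then
$$e_t(g)\le\frac{\tau^{m-1}+3U^m}{t^{m-1}}.$$

*Proof:* Suppose the scouts are uniform at time $s$ and no reset follows. By Lemma 4.1, they avoid $A$ at times $s,\dots,t$ with probability at most
$$\prod_{r=s+1}^t\Big(1-\frac{m+1}{r+\tau}\Big)\le\Big(\frac{s+\tau}{t+\tau}\Big)^{m+1}. \tag{13}$$

The scouts stay uniform as long as no reset occurs, and $\sum_t\eta_t\le M^{-k}$. Their density is therefore always at most $2$.

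Call a step *faulty* if it has a reset or if mutation changes every guard. Restricted to the event that step $s$ is faulty, the law of the scouts at time $s$ has density at most $\eta_sM^k+2u_s^m\le3u_s^m$.

The best fitness cannot decrease at a step that is not faulty. Let $s$ be the last faulty step up to $t$, with $s=0$ if there is none. If $X^{(t)}$ contains no maximizer, then the scouts avoided $A$ at times $s,\dots,t$, with no reset after $s$. Summing over $s$ and using (13), we get
$$e_t(g)\le\Big(\frac\tau{t+\tau}\Big)^{m+1}+3U^m\sum_{s=1}^t\frac{s+\tau}{(t+\tau)^{m+1}}\le\frac{\tau^{m-1}+3U^m}{t^{m-1}}.\qquad\square$$

*Theorem 4.1:* Let $N\ge3$. The MSA with one scout and $u_t=4NM/(t+8NM)$ satisfies, for every $g$ and every $t\ge1$,
$$e_t(g)\le\frac{(8N2^L)^{N-1}}{t^{N-2}}.$$

*Proof:* Apply Example 4.2 with $b$ a maximizer of $g$. Then apply Lemma 4.2 with $m=N-1$, $\tau=8NM$, and $U=\tau/2$. Since $m\ge2$, we have $\tau^{m-1}+3(\tau/2)^m\le\tau^m$. □

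*Remark 4.1:* By Theorems 3.2 and 4.1, the best exponent that an MSA can achieve on all fitness functions is exactly $N-2$, whatever $L\ge4$ is. With Remark 3.1, three is the least population size $N\ge2$ that permits quasi-convergence uniformly in $g$. The encoding length instead governs the time needed.

*Corollary 4.1 (Settling Time):* Let $3\le N\le2^L/L$ and $0<\epsilon\le1/10$, and put
$$T_0=2^{L(N-1)/(N-2)}\,\epsilon^{-1/(N-2)}.$$
There is an absolute constant $C'$ such that
$$\frac{T_0}{C'N^6L^2}\le T_{N,L}(\epsilon)\le65N^2\,T_0 .$$

*Proof:* The upper bound follows from Theorem 4.1 and $(N-1)/(N-2)\le2$. For the lower bound, put $T=T_{N,L}(\epsilon)$ and take $c,C$ from Theorem 3.1.

If $\epsilon<c$, that theorem gives $T\ge c^{1/(N-2)}T_0/(CN^3L)^2$, and $c^{1/(N-2)}\ge e^{-3C}$.

If $\epsilon\ge c$, then $c<1/8$. Hence $L<CN$ and $\epsilon\ge e^{-CN}$, so $T_0=M(M/\epsilon)^{1/(N-2)}=O(M)$. Let $g$ be the indicator of a uniformly random string. Until that string appears, the run agrees with the run on the zero function. It therefore appears by time $T$ with probability at most $N(T+1)/M$. This forces $T\ge0.45M/N$, which suffices. □

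*Theorem 4.2 (Crossover):* Let $N=4$, with two guards and two scouts. After selection, apply two-offspring uniform crossover to positions $(1,2)$ and to positions $(3,4)$. Then mutate all individuals with $u_t=135\sqrt M/(t+135M)$. For every $g$ and every $t\ge1$,
$$e_t(g)\le6\cdot10^4\cdot\frac{2^L}t .$$

*Proof:* The guards are identical, so crossover leaves them unchanged. Since $u_t\le M^{-1/2}$, Example 4.3 applies to the scouts, with $b$ a maximizer and $R=(t+135M)/3$. Lemma 4.2 with $m=2$ gives $e_t(g)\le(135+3\cdot135^2)M/t$. □

Table I summarizes the results. Its last entry is optimal up to a constant factor, because the indicator argument in Corollary 4.1 also applies with crossover.

**TABLE I.** Worst Case Number of Generations for Fixed $\epsilon\le1/10$ and Large $L$, up to Factors Polynomial in $L$

| Algorithm | Generations |
|---|---|
| Best MSA, $N=2$ | error $\epsilon$ is unattainable |
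| Best MSA, $N=3$ | $2^{2L}$ |
| Best MSA, $N=4$ | $2^{3L/2}$ |
| Best MSA, fixed $N\ge3$ | $2^{L+L/(N-2)}$ |
| GA with crossover, $N=4$ | $2^L$ |

*Remark 4.2:* A condition close to the $N>L$ of [1] reappears as a condition for speed. Fix $\epsilon\le1/10$, and let $N\ge3$ be at most polynomial in $L$. By Corollary 4.1, an MSA can come within a polynomial factor of exhaustive search if and only if $N=\Omega(L/\log L)$. With crossover, four individuals suffice, because the scouts produce new strings without exposing the guards to further mutation.

## V. Conclusion

We have determined the optimal quasi-convergence exponent of algorithms built from fitness-based selection and preassigned bitwise mutation. We have also determined their settling time up to polynomial factors, for $3\le N\le2^L/L$ and $\epsilon\le1/10$. The lower bound rests on the uniform selection intensity of [1], applied to the composition of all selections between two active steps. The upper bound comes from an AEA that almost never lets the best individual fill the population.

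Several questions remain.

- The bounds of Corollary 4.1 differ by a factor $O(L^2)$ for fixed $N$. We have not closed this gap.
- The lower bounds do not cover selection that inspects the strings themselves or remembers earlier generations. Nor do they cover mutation rates that react to fitness.
- We have treated quasi-convergence only. The optimal rate for the stronger convergence notion of [1], in which the whole population must be optimal, is not determined here.
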